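# A Piecewise-Linear Characterization of Perfect $\{0,\pm1\}$-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $\{0,\pm1\}$-matrix $A$ is perfect when its generalized set-packing polytope $P(A)$ has only integral vertices. The known characterizations decide this question by means of perfect graphs. We show that one graph $H$, read off from $A$, also governs the geometry of the polytope. Suppose that $P(A)$ contains an integral point. Then an explicit piecewise-unimodular homeomorphism carries $P(A)$ onto a packing polytope with nonnegative coefficients. The matrix is perfect if and only if this image is the stable set polytope of $H$, and if and only if $P(A)$ has the same Ehrhart function as that stable set polytope. In the perfect case no flag number of $P(A)$ exceeds that of the stable set polytope, and a five-vertex configuration decides whether $P(A)$ is combinatorially equivalent to the polytope of a $\{0,1\}$-matrix. This extends the recently proved Hibi–Li inequalities from order polytopes to all nonempty integral generalized set-packing polytopes.

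## 1. Introduction

For a $\{0,\pm1\}$-matrix $A$ with column set $V$, let $\mathrm n(A)$ be the vector counting the entries $-1$ in each row, and put

$$P(A)=\{x\in\mathbf R^V\mid \mathbf 0\le x\le\mathbf 1,\ Ax\le\mathbf 1-\mathrm n(A)\}.\tag{1.1}$$

Following Conforti, Cornuéjols and de Francesco [6], we call $A$ *perfect* if $P(A)$ is integral. If $P(A)$ has no integral point, then $A$ is perfect only when $P(A)$ is empty. We therefore consider matrices for which $P(A)$ contains an integral point.

Perfectness was reduced to that of $\{0,1\}$-matrices in [6] and by Guenin [11], and to that of an undirected graph by Boros and Čepek [2]. Ando [1] and Tamura [21] used perfect bidirected graphs, whose theory goes back to Johnson and Padberg [16], Sewell [19], and Ikebe and Tamura [15]. Since perfect graphs can be characterized [4] and recognized [3], the question of which matrices are perfect is well understood. Our starting point is the following answer.

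**Theorem 1.1** (Ando [1, Theorem 4.3]): *Let $A$ be a non-reconverging reduced Horn matrix with no forced zero, and let $G_A^*$ be the transitive closure of its quadratic covering graph. Then $A$ is perfect if and only if*

(i) *the underlying graph of $G_A^*$ is perfect, and*

(ii) *every nontrivial strong biclique of $G_A^*$ is a row of $A$.* □

Condition (i) is given here in the equivalent form supplied by Sewell's theorem [19]. The hypotheses on $A$ result from a series of reductions. We need only their consequence that $G_A^*$ is closed in the sense of Section 2.

These results are integrality criteria. They do not compare the volume, the Ehrhart function or the faces of $P(A)$ with those of the polytope of the graph. Our aim is to strengthen Theorem 1.1 to such a comparison. With every $A$ such that $P(A)$ contains an integral point we associate a graph $H$, and we prove the following.

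(a) Whether or not $A$ is perfect, a piecewise-unimodular homeomorphism maps $P(A)$ onto a packing polytope containing the stable set polytope $\mathrm{STAB}(H)$. The matrix is perfect exactly when these two polytopes are equal (Theorem 5.1).

(b) For the matrices of Theorem 1.1, conditions (ii) and (i) are the equality cases of two volume inequalities (Corollary 5.2).

(c) If $A$ is perfect, every flag number of $P(A)$ is at most that of $\mathrm{STAB}(H)$. Moreover, with $d=\dim P(A)$, either the two polytopes are unimodularly equivalent, or $P(A)$ has at least $\binom{d-3}{i-2}$ fewer $i$-faces for each $2\le i\le d-1$. In the latter case $P(A)$ is not combinatorially equivalent to the polytope of any $\{0,1\}$-matrix (Theorem 5.3).

The model for (a) is Stanley's transfer map [20] from the order polytope of a poset to its chain polytope. Pegel and Sanyal [17] extended it to a class of polyhedra whose inequalities have at most two nonzero coefficients, of opposite signs. The idea of changing one coordinate at a time appears in [7] and [14]. Our elementary step is Blaschke's shaking, which is known to produce anti-blocking bodies but need not preserve the number of lattice points (see [9]).

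For order polytopes, the comparison of face numbers in (c) was conjectured by Hibi and Li [12], who also settled unimodular equivalence. The edges were counted in [13]. Fourier [8] proved the conjecture in 2026, with its equality case and with monotonicity along the admissible chain–order polytopes. Goel [10] gave a sharp lower bound on the differences. Our count also passes through intermediate polytopes, and we claim no novelty for the face numbers of order polytopes. The general case rests on Lemma 4.1, where perfectness takes the place of a partial order.

Section 2 treats closed bidirected graphs and defines $H$. Section 3 constructs the homeomorphism, and Section 4 counts faces. The main theorems are stated and proved in Section 5.

## 2. Closed Bidirected Graphs

This section fixes the notation and attaches a closed bidirected graph to a matrix.

### 2.1. Literals and bicliques

Let $W$ be a finite set. The *literals* of $v\in W$ are the affine functions $x_v$ and $1-x_v$ on $\mathbf R^W$. We write $\bar\ell=1-\ell$, and $K(x)=\sum_{\ell\in K}\ell(x)$ for a set $K$ of literals. The inequality given by a row of $A$ reads $K(x)\le1$, where $K$ contains $x_v$ for each entry $1$ and $1-x_v$ for each entry $-1$. To *switch* $v$ is to substitute $1-x_v$ for $x_v$. This negates a column of $A$ and reflects $P(A)$.

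A *bidirected graph* $G$ on $W$ is a set of *arcs*, each an unordered pair of literals of two different vertices. We write $\ell\sim m$ if $\{\ell,m\}$ is an arc. An arc containing $x_v$ has a *tail* at $v$, and an arc containing $1-x_v$ has a *head* at $v$. Forgetting this distinction gives the *underlying graph*. We call $G$ *closed* if

(C1) any two vertices are joined by at most one arc, and

(C2) $\ell\sim p$ and $\bar p\sim m$ imply $\ell\sim m$.

These are the acyclic, transitively closed bidirected graphs of [1]. Switching preserves closedness and the underlying graph.

A *biclique* is a possibly empty set of literals, any two of which form an arc. It is *nontrivial* if it has at least two members. It is *strong* if there is no further vertex $v$ such that each member $\ell$ satisfies $\ell\sim x_v$ or $\ell\sim1-x_v$. Put

$$Q(G)=\{x\in\mathbf R^W\mid K(x)\le1\text{ for every biclique }K\}.\tag{2.1}$$

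Single literals are bicliques, so $Q(G)\subseteq[0,1]^W$. The integral points of $Q(G)$ are the *solutions* of $G$.

Suppose that every arc has two tails, and let $H$ be the underlying graph. Then $Q(G)$ is the polytope $\mathrm{QSTAB}(H)$ defined by the nonnegativity and clique inequalities of $H$, and the convex hull of the solutions is $\mathrm{STAB}(H)$.

**Theorem 2.1** (Chvátal [5]; Chudnovsky, Robertson, Seymour and Thomas [4]): *For a graph $H$ the following are equivalent: $H$ is perfect; $\mathrm{QSTAB}(H)=\mathrm{STAB}(H)$; no induced subgraph of $H$ is an odd cycle of length at least five or the complement of one.* □

### 2.2. Eliminating a vertex

Let $G$ be closed and $a\in W$. Write points of $\mathbf R^W$ as $(z,t)$ with $t=x_a$, and put

$$U=U_a=\{\ell\mid\ell\sim1-x_a\},\qquad N=N_a=\{\ell\mid\ell\sim x_a\}.$$

Let $\varphi(z)$ be the maximum of $K(z)$ over the bicliques $K\subseteq U$, and let $\psi(z)$ be the maximum over the bicliques $K\subseteq N$. Let $G^a$ arise from $G$ by turning every head at $a$ into a tail.

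**Lemma 2.2:** *The graph $G^a$ is closed, we have $\varphi+\psi\le1$ on $Q(G-a)$, and*

$$Q(G)=\{(z,t)\mid z\in Q(G-a),\ \varphi(z)\le t\le1-\psi(z)\},\tag{2.2}$$

$$Q(G^a)=\{(z,t)\mid z\in Q(G-a),\ 0\le t\le1-\varphi(z)-\psi(z)\}.\tag{2.3}$$

*In particular, $Q(G)$ projects onto $Q(G-a)$, and every solution of $G-a$ extends to a solution of $G$.*

(Proof) Sorting the bicliques by the literal of $a$ that they contain, if any, gives (2.2). The sets $U$ and $N$ are disjoint by (C1). By (C2) we have $\ell\sim m$ for all $\ell\in U$ and $m\in N$. Hence the bicliques within $U\cup N$ are exactly the unions of a biclique within $U$ and one within $N$. This gives $\varphi+\psi\le1$ on $Q(G-a)$, and also (2.3). A solution $z$ of $G-a$ extends to $(z,\varphi(z))$.

Clearly $G^a$ satisfies (C1). Suppose that $\ell\sim p$ and $\bar p\sim m$ in $G^a$. Then $p$ is not a literal of $a$, because $1-x_a$ lies in no arc of $G^a$. If neither $\ell$ nor $m$ is $x_a$, we apply (C2) in $G$. Otherwise let $\ell=x_a$, so that $m\ne x_a$ by (C1). In $G$ we have $e\sim p$ for some literal $e$ of $a$, and hence $e\sim m$. Thus $x_a\sim m$ in $G^a$. □

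### 2.3. The graph of a matrix

Let $S\neq\emptyset$ be the set of integral points of $P(A)$. Discard the columns whose coordinate is constant on $S$. Call two remaining columns equivalent if their coordinates are equal throughout $S$ or add up to $1$ throughout $S$. Let $W$ contain one column from each class.

Every $x_v$ $(v\in V)$ agrees on $S$ with $0$, with $1$, or with a literal of a vertex of $W$. These expressions define an affine injection $\iota:\mathbf R^W\to\mathbf R^V$ with integer coefficients, which retains the coordinates in $W$.

Define $G(A)$ on $W$ by declaring $\ell\sim m$, for literals of different vertices, whenever $\ell+m\le1$ on $S$. Let $H(A)$ be its underlying graph. Thus two columns in $W$ are adjacent when one of the four patterns $00,01,10,11$ does not occur on them in $S$. Choosing other representatives, or switching columns of $A$, changes $G(A)$ only by switching and renaming vertices.

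**Lemma 2.3:** *The graph $G=G(A)$ is closed, $\iota$ maps its solutions onto $S$, and $\iota(Q(G))\subseteq P(A)$.*

(Proof) Two arcs between the same vertices would make a coordinate constant or the two columns equivalent. So (C1) holds, and (C2) follows by adding two inequalities.

The bounds $\mathbf0\le x\le\mathbf1$ hold on $\iota(Q(G))$. Consider a row of $A$, express its literals through $\iota$, and drop the terms equal to $0$. The remaining terms have sum at most $1$ on $S$, and each takes the value $1$ somewhere on $S$. So no term is repeated. If one term is the constant $1$, or two terms are complementary, then there are no others and the inequality holds identically. In all other cases the terms form a biclique. Hence $\iota(Q(G))\subseteq P(A)$, and $\iota$ maps solutions into $S$. Conversely, each point of $S$ restricts to a solution by the definition of $G$. □

## 3. Shears and Horn Matrices

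We now push a polytope against the coordinate hyperplanes, one after another, and show that no lattice point is gained or lost.

### 3.1. Shears

For a polytope $P\subseteq\mathbf R^V$ and an integer $k\ge1$, put $L_P(k)=|P\cap\frac1k\mathbf Z^V|$. This is the *Ehrhart function* of $P$. Rational points are dense in a rational polytope, so

$$P_1\subseteq P_2\ \text{ and }\ L_{P_1}=L_{P_2}\quad\Longrightarrow\quad P_1=P_2\tag{3.1}$$

for rational polytopes $P_1$ and $P_2$.

Fix $v\in V$ and write points as $(z,t)$ with $t=x_v$. Let $R$ be the projection of $P$ along this coordinate, and let $[\lambda(z),\mu(z)]$ be the fibre over $z\in R$. The function $\lambda$ is convex, $\mu$ is concave, and both are piecewise linear. The *shear* of $P$ along $v$ is the polytope

$$\sigma_v(P)=\{(z,t)\mid z\in R,\ 0\le t\le\mu(z)-\lambda(z)\}.\tag{3.2}$$

Clearly $P_1\subseteq P_2$ implies $\sigma_v(P_1)\subseteq\sigma_v(P_2)$.

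We call the shear *exact* if $\lambda$ is the restriction of a maximum of finitely many affine functions with integer coefficients. Using that maximum, $(z,t)\mapsto(z,t-\lambda(z))$ is a homeomorphism of $\mathbf R^V$ taking $P$ onto $\sigma_v(P)$. It is *piecewise unimodular*: it is an affine unimodular map on each of finitely many polyhedra covering $\mathbf R^V$. It preserves volume and permutes each lattice $\frac1k\mathbf Z^V$.

**Lemma 3.1:** *Suppose that the shear of $P$ along $v$ is exact. Then $L_P=L_{\sigma_v(P)}$. If all vertices of $\sigma_v(P)$ lie in $\frac1k\mathbf Z^V$, then so do all vertices of $P$.*

(Proof) The first assertion has just been observed. Let $(z,t)$ be a vertex of $P$, so that $t\in\{\lambda(z),\mu(z)\}$. We claim that $(z,\mu(z)-\lambda(z))$ is a vertex of $\sigma_v(P)$.

Otherwise it is the midpoint of two other points of $\sigma_v(P)$, lying over $z\pm\delta$. Here $\delta\ne0$, because the point is the top of its fibre. The value of $\mu-\lambda$ at $z$ is then at most the average of its values at $z\pm\delta$. Since $\mu$ and $-\lambda$ are concave, each of $\mu(z)$ and $\lambda(z)$ equals the corresponding average. So $(z,t)$ is not a vertex, a contradiction.

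Consequently $z$ and $\mu(z)-\lambda(z)$ are $\frac1k$-integral. By exactness so is $\lambda(z)$, and hence so is $t$. □

### 3.2. Shearing a closed bidirected graph

**Proposition 3.2:** *Let $G$ be closed, with underlying graph $H$. The shear of $Q(G)$ along $a$ is exact and equals $Q(G^a)$. Shearing once along every vertex, in any order, turns $Q(G)$ into $\mathrm{QSTAB}(H)$.*

(Proof) The first assertion is Lemma 2.2. The step at $a$ removes all heads at $a$ and changes no other end of an arc. So in the end every arc has two tails. □

In particular, $Q(G)$ is full-dimensional. We also obtain a short proof of the following known theorem.

**Theorem 3.3** (Sewell [19]; Ikebe and Tamura [15]): *For a closed bidirected graph $G$, the polytope $Q(G)$ is integral if and only if the underlying graph $H$ is perfect.*

(Proof) Sufficiency follows from Theorem 2.1, Proposition 3.2 and Lemma 3.1.

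Suppose that $Q(G)$ is integral but $H$ is not perfect. By Lemma 2.2, deleting vertices preserves integrality. So we may assume that $H$ is an odd cycle of length at least five or its complement. In these graphs the neighbours of a vertex cannot be split into two nonempty sets that are completely joined to each other. Hence $U_a$ or $N_a$ is empty for every $a$. After switching we have $Q(G)=\mathrm{QSTAB}(H)$, which is not integral. □

### 3.3. Shearing a Horn matrix

A matrix $A$ is *Horn* if $\mathbf0\in P(A)$, that is, if no row has two negative entries [2]. Any integral point of $P(A)$ can be moved to the origin by switching. The next result needs no further reduction of the matrix.

**Proposition 3.4:** *Let $A$ be Horn. Shear $P(A)$ once along every column, in any order. Then all the shears are exact, and the result has the form $\{y\mid y\ge\mathbf0,\ By\le b\}$, where $B$ is a nonnegative integer matrix and $b$ is a $\{0,1\}$-vector.*

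(Proof) We show that at every stage the polytope is defined by $x\ge\mathbf0$ and finitely many inequalities of the two kinds

$$\langle c,x\rangle\le\beta\quad(\beta\in\{0,1\}),\qquad\qquad\langle c,x\rangle\le x_u\quad(c_u=0),\tag{3.3}$$

where $c$ is a nonnegative integer vector and $u$ is a column not yet treated. This holds at the start because $A$ is Horn.

Let $v$ be the next column. Let $C$ consist of $\mathbf0$ and all $c$ for which $\langle c,x\rangle\le x_v$ occurs. These inequalities give all the lower bounds on $x_v$. Hence $\lambda(z)=\max_{c\in C}\langle c,z\rangle$, and the shear is exact.

The sheared polytope is described by substituting $t+\lambda(z)$ for $x_v$. The lower bounds on $x_v$ become $t\ge0$. In any other inequality of (3.3), the coefficient of $x_v$ on the left is nonnegative. That inequality is therefore equivalent to the family obtained by substituting $t+\langle c,z\rangle$ for $x_v$, with $c$ ranging over $C$.

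The new inequalities have nonnegative integer coefficients on the left, and unchanged right-hand sides. If some $x_u$ now occurs on both sides, cancelling it gives an inequality of the first kind with $\beta=0$. This completes the induction. After the last column only the first kind remains. □

For example, the rows $(1,1)$ and $(1,-1)$ lead to $\{y\ge\mathbf0\mid 2y_1+y_2\le1\}$. In general $B$ may have exponentially many rows.

## 4. Faces

Throughout this section $G$ is a closed bidirected graph on $d$ vertices whose underlying graph $H$ is perfect. For a $d$-polytope $P$ and $T\subseteq\{0,\dots,d-1\}$, the *flag number* $f_T(P)$ counts the chains of faces whose set of dimensions is $T$. We write $f_i$ for the number of $i$-faces.

### 4.1. Cells

Fix a vertex $a$, and put $R=Q(G-a)$, $P=Q(G)$ and $P'=Q(G^a)$. All three polytopes are integral by Theorem 3.3.

For $z\in R$, let $I(z)$ be the set of bicliques $K\subseteq U$ with $K(z)=\varphi(z)$. Define $J(z)$ likewise from $N$ and $\psi$. Let $F$ be a nonempty face of $R$, with relative interior $\operatorname{ri}F$. The *$\varphi$-cells* of $F$ are the classes into which $\operatorname{ri}F$ is divided by the value of $I(z)$. The $\psi$-cells are defined by $J(z)$, and the $(\varphi+\psi)$-cells by $I(z)\times J(z)$. Codimensions of cells are taken in $F$.

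Two points of a polyhedron lie in the relative interior of the same face exactly when the same defining inequalities are tight at both. Apply this to the epigraph of $\varphi$ over $R$. We find that the $\varphi$-cells are the projections of the relative interiors of its bounded faces. So they are relatively open convex sets, and the closure of a cell is a union of cells. Moreover,

$$\text{the cell }(F,I)\text{ lies in the closure of the cell }(F',I')\iff F\subseteq F'\text{ and }I\supseteq I'.\tag{4.1}$$

The same holds for $\psi$ and for $\varphi+\psi$.

If $\varphi$ is affine on $F$, then $\operatorname{ri}F$ is the only $\varphi$-cell of $F$. Otherwise there are at least two cells of codimension $0$. There is then also a cell of codimension $1$, since cells of higher codimension cannot disconnect $\operatorname{ri}F$.

Call $F$ *thin* if $\varphi+\psi=1$ throughout $F$, and *thick* otherwise. By convexity, $\varphi$ and $\psi$ are both affine on a thin face, and $\varphi+\psi<1$ on the relative interior of a thick face.

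**Lemma 4.1:** *Let $\alpha$ be a $\varphi$-cell and $\beta$ a $\psi$-cell of the same face $F$. Then $\alpha\cap\beta\ne\emptyset$ and*

$$\operatorname{codim}(\alpha\cap\beta)=\operatorname{codim}\alpha+\operatorname{codim}\beta.$$

*If neither $\varphi$ nor $\psi$ is affine on $F$, then $\dim(\alpha\cap\beta)\ge2$.*

(Proof) We may assume that $F$ is thick. The face $P'\cap(F\times\mathbf R)$ of $P'$ contains a point with $t>0$. Since $P'$ is integral, this face has a vertex $(z_0,1)$. By (2.3) we have $\varphi(z_0)=\psi(z_0)=0$, so every literal in $U\cup N$ vanishes at $z_0$.

Let $p$ and $q$ be the affine maps into $\mathbf R^U$ and $\mathbf R^N$ that list the values of the literals. Put $X=p(F)$, $Y=q(F)$ and $Z=(p,q)(F)$. Each vertex $z$ of $F$ is a solution of $G-a$. Every literal of $U$ forms an arc with every literal of $N$, so $p(z)=\mathbf0$ or $q(z)=\mathbf0$. As $z_0$ is mapped to the origin, we obtain

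$$Z=\operatorname{conv}\bigl((X\times\{\mathbf0\})\cup(\{\mathbf0\}\times Y)\bigr).$$

Therefore

$$\operatorname{cone}Z=\operatorname{cone}X\times\operatorname{cone}Y,\qquad\operatorname{aff}Z=\operatorname{span}X\times\operatorname{span}Y.\tag{4.2}$$

We use two standard facts [18, Section 6]. An affine map takes the relative interior of a convex set onto that of its image. The relative interior of the cone generated by a convex set consists of the positive multiples of the relative interior points of that set.

Take $z\in\alpha$ and $z'\in\beta$. By these facts and (4.2), the point $(p(z),q(z'))$ lies in $\operatorname{ri}\operatorname{cone}Z$. Hence there are $z''\in\operatorname{ri}F$ and $\rho>0$ with $p(z'')=\rho\,p(z)$ and $q(z'')=\rho\,q(z')$. For $K\subseteq U$, the value $K(z)$ is a linear form in $p(z)$. So $I(z'')=I(z)$, and in the same way $J(z'')=J(z')$. Thus $z''\in\alpha\cap\beta$.

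Let $E\subseteq\operatorname{span}X$ be the subspace on which the linear forms belonging to $I(z)$ agree. Define $E'\subseteq\operatorname{span}Y$ from $J(z')$ in the same way. The sets $\alpha$, $\beta$ and $\alpha\cap\beta$ are nonempty and open in the preimages, within $\operatorname{aff}F$, of

$$E\times\operatorname{span}Y,\qquad\operatorname{span}X\times E',\qquad E\times E',$$

respectively. By (4.2), the map $(p,q)$ takes $\operatorname{aff}F$ onto $\operatorname{span}X\times\operatorname{span}Y$. So the codimensions add.

Finally, suppose that neither function is affine on $F$. Then $X\ne\{\mathbf0\}$. Since $X$ lies in the nonnegative orthant, $\mathbf0\notin\operatorname{ri}X$. Hence $p(z)$ is a nonzero vector of $E$. Likewise $E'\ne\{\mathbf0\}$, and so $\dim(\alpha\cap\beta)\ge\dim E+\dim E'\ge2$. □

### 4.2. Counting chains

For a nonempty face $F$ of $R$, put $\Gamma_F(s)=\sum_\alpha s^{\operatorname{codim}\alpha}$ and $\Delta_F(s)=\sum_\beta s^{\operatorname{codim}\beta}$. The sums run over the $\varphi$-cells and the $\psi$-cells of $F$, respectively. Both polynomials have constant term at least $1$.

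**Proposition 4.2:** *We have $f_T(P)\le f_T(P')$ for every $T$, with equality for $f_0$ and $f_1$. Moreover,*

$$\sum_i\bigl(f_i(P')-f_i(P)\bigr)\tau^i=\sum_F\tau^{\dim F}\bigl(\Gamma_F(1/\tau)-1\bigr)\bigl(\Delta_F(1/\tau)-1\bigr).\tag{4.3}$$

(Proof) Classify the points of $P$ by their tight inequalities in (2.2). Every nonempty face of $P$ then has a *base* $F$, the face of $R$ whose relative interior contains the projection of its own relative interior. The faces with base $F$ are the following.

- The *vertical* face $P\cap(F\times\mathbf R)$, of dimension $\dim F+1$, when $F$ is thick.
- The *lower* faces, which are the graphs of $\varphi$ over the closures of the $\varphi$-cells of $F$.
- The *upper* faces, which are the graphs of $1-\psi$ over the closures of the $\psi$-cells of $F$.

Over a thin $F$ there is just one face, both lower and upper. Over a thick $F$ the three kinds are distinct. A face contained in a lower face is lower, and likewise for upper faces. A face lies in the vertical face with base $F'$ exactly when its own base lies in $F'$.

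By (2.3), the same description applies to $P'$, with $0$ and $\varphi+\psi$ in place of $\varphi$ and $\psi$. The thin faces of $R$ are the same for both polytopes.

Consider chains $C_1\subseteq\dots\subseteq C_r$ of nonempty faces, with repetitions allowed. Fix their bases $F_1\subseteq\dots\subseteq F_r$ and the number $j$ such that exactly $C_1,\dots,C_j$ are not vertical. We may assume that $F_{j+1},\dots,F_r$ are thick, for otherwise neither polytope has such a chain. If $j=0$ or $F_j$ is thin, then each polytope has one such chain, and the dimensions agree.

Now let $F_j$ be thick. Give a chain the weight $\prod_{i\le j}s_i^{\dim F_i-\dim C_i}$. Let $\Gamma$ be the total weight of the chains of $P$ in which $C_j$ is lower, and $\Delta$ the total weight of those in which $C_j$ is upper. Thus $\Gamma$ counts the sequences $(\alpha_1,\dots,\alpha_j)$ in which $\alpha_i$ is a $\varphi$-cell of $F_i$ and each cell lies in the closure of the next. The polynomial $\Delta$ counts the analogous sequences of $\psi$-cells. The total weight for $P$ is $\Gamma+\Delta$.

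In $P'$ there is one chain with $C_j$ lower, and it has weight $1$. By Lemma 4.1 and (4.1), the chains with $C_j$ upper correspond bijectively to pairs consisting of a sequence of $\varphi$-cells and a sequence of $\psi$-cells, and the weights multiply. The total weight for $P'$ is therefore $1+\Gamma\Delta$. It exceeds that for $P$ by

$$(\Gamma-1)(\Delta-1).\tag{4.4}$$

The constant term of $\Gamma$ is positive. Indeed, start with a cell of codimension $0$ in $F_1$. The closures of the cells of codimension $0$ in $F_{i+1}$ cover $F_{i+1}$, so one of them contains the cell already chosen in $F_i$. The same applies to $\Delta$. Hence (4.4) has nonnegative coefficients.

The bases, the number $j$ and the weight determine all the dimensions in a chain. Summing over the data that give the dimension set $T$, without repetitions, yields $f_T(P)\le f_T(P')$.

The case $r=1$ gives (4.3). A term of (4.3) vanishes unless both $\varphi$ and $\psi$ are non-affine on $F$. In that case the last assertion of Lemma 4.1 shows that it contains no power of $\tau$ below $\tau^2$. So $f_0$ and $f_1$ are unchanged. □

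### 4.3. Crosses

A *cross* at $a$ consists of two nonadjacent vertices $u,u'$ whose arcs to $a$ have heads at $a$, together with two nonadjacent vertices $w,w'$ whose arcs to $a$ have tails at $a$. For a poset this is the five-element configuration of Hibi and Li [12]. Having a cross at $a$ is unaffected by switching, and by passing to $G^b$ with $b\ne a$.

**Proposition 4.3:**

(i) *If $G$ has a cross, then $f_i(\mathrm{STAB}(H))-f_i(Q(G))\ge\binom{d-3}{i-2}$ for $2\le i\le d-1$.*

(ii) *If $G$ has no cross, then $Q(G)$ is unimodularly equivalent to $\mathrm{STAB}(H)$.*

(iii) *If some vertex of $Q(G)$ lies on exactly $d$ facets, then $G$ has no cross.*

(Proof) (i) Let the cross be at $a$, and shear along $a$ last. By Proposition 4.2 it suffices to estimate this last step. At that point $R=\mathrm{STAB}(H-a)$, and $U$ and $N$ consist of literals of the form $x_v$.

For $\{u,u',w,w'\}\subseteq D\subseteq W\setminus\{a\}$, let $F_D$ be the face of $R$ on which all coordinates outside $D$ vanish. It has dimension $|D|$ and contains $\mathbf0$, $\chi_u$, $\chi_{u'}$ and $\chi_u+\chi_{u'}$, where $\chi_v$ denotes a unit vector. The values of $\varphi$ at these points are $0,1,1,1$. So $\varphi$ is not affine on $F_D$, and $\Gamma_{F_D}(s)-1\ge1+s$ coefficientwise. The same holds for $\Delta_{F_D}$. Hence (4.3) is coefficientwise at least

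$$\sum_D\tau^{|D|-2}(1+\tau)^2=\tau^2(1+\tau)^{d-3}.$$

(ii) Switching $a$ interchanges $U_a$ and $N_a$. We may therefore assume that, for every $a$, the vertices of the literals in $U_a$ form a clique of $H$. This property survives each shear. It suffices to show that it makes $\varphi$ agree on $R$ with an affine function with integer coefficients.

Write $\ell<m$ if $\ell\sim\bar m$. By (C2) this is a strict partial order. For distinct $\ell,m\in U$ we cannot have $\bar\ell\sim\bar m$, since (C2) would give $\bar m\sim1-x_a$, contrary to (C1). As their vertices are adjacent, either $\ell$ and $m$ are comparable or $\ell\sim m$. So the set $M$ of maximal elements of $U$ is a biclique.

Given a biclique $K\subseteq U$, partition it into sets $K_m$ $(m\in M)$ whose members are at most $m$. If $m\in K_m$, then $K_m=\{m\}$ by (C1). Otherwise $K_m\cup\{\bar m\}$ is a biclique. In both cases $K_m(z)\le m(z)$ on $R$. Hence $\varphi(z)=M(z)$ on $R$.

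(iii) The vertex is integral, so we may switch it to the origin. A biclique then contains at most one literal of the form $1-x_a$, and its inequality is tight at the origin exactly when it contains one.

Since $Q(G)$ is bounded, each literal $1-x_a$ occurs in some facet-defining biclique. Only $d$ facets pass through the origin, so each occurs in exactly one. Hence the shear along $a$ is given by a linear unimodular map, and the origin again lies on exactly $d$ facets of $Q(G^a)$. Repeating this argument shows that $Q(G)$ is linearly equivalent to $\mathrm{STAB}(H)$. By (i) there is no cross. □

## 5. Perfect $\{0,\pm1\}$-Matrices

Suppose that $P(A)$ contains an integral point, and switch columns so that $A$ is Horn. Let $W$, $\iota$, $G=G(A)$ and $H=H(A)$ be as in Section 2.3. Let $P^\downarrow(A)$ be the result of shearing $P(A)$ first along the columns in $V\setminus W$ and then along those in $W$. We regard $\mathbf R^W$ as a coordinate subspace of $\mathbf R^V$.

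We can now prove the main theorem. In part (c), the equivalence of (1) and (2) is essentially the characterization known from [1], [2] and [11].

**Theorem 5.1:** *Let $A$ be a $\{0,\pm1\}$-matrix such that $P(A)$ contains an integral point.*

(a) *A piecewise-unimodular homeomorphism of $\mathbf R^V$ maps $P(A)$ onto*

$$P^\downarrow(A)=\{y\mid y\ge\mathbf0,\ By\le b\},$$

*where $B$ is a nonnegative integer matrix and $b$ is a $\{0,1\}$-vector. The two polytopes have the same Ehrhart function. If the vertices of $P^\downarrow(A)$ lie in $\frac1k\mathbf Z^V$, then so do those of $P(A)$.*

(b) *We have*

$$P^\downarrow(A)\supseteq\mathrm{QSTAB}(H)\supseteq\mathrm{STAB}(H).\tag{5.1}$$

*The first inclusion is an equality if and only if $P(A)=\iota(Q(G))$. The second is an equality if and only if $H$ is perfect.*

(c) *The following are equivalent:*

(1) *$A$ is perfect;*

(2) *$H$ is perfect and $P(A)=\iota(Q(G))$;*

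(3) *$P^\downarrow(A)=\mathrm{STAB}(H)$;*

(4) *$P^\downarrow(A)$ is integral;*

(5) *$P(A)$ and $\mathrm{STAB}(H)$ have the same Ehrhart function.*

(Proof) Part (a) follows from Proposition 3.4 and Lemma 3.1.

For (b), apply the same sequence of shears to $\iota(Q(G))$, which lies in $P(A)$ by Lemma 2.3. On this polytope the coordinates outside $W$ are functions of those in $W$. So the shears along $V\setminus W$ merely set these coordinates to zero, and leave $Q(G)$. By Proposition 3.2 the remaining shears produce $\mathrm{QSTAB}(H)$. Since shears respect inclusion, (5.1) follows.

We also have

$$L_{P^\downarrow(A)}=L_{P(A)},\qquad L_{\mathrm{QSTAB}(H)}=L_{Q(G)}=L_{\iota(Q(G))}.$$

By (3.1), the first inclusion of (5.1) is an equality exactly when the inclusion $P(A)\supseteq\iota(Q(G))$ is. The assertion on the second inclusion is Theorem 2.1.

For (c), suppose that $A$ is perfect. By Lemma 2.3,

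$$P(A)=\operatorname{conv}S\subseteq\iota(Q(G))\subseteq P(A).$$

So $P(A)=\iota(Q(G))$ and $Q(G)$ is integral. Theorem 3.3 now gives (2). Condition (2) implies (3) by part (b), (3) clearly implies (4), and (4) implies (1) by part (a). Finally, (3) and (5) are equivalent by part (a), (5.1) and (3.1). □

Theorem 1.1 is recovered in the following quantitative form.

**Corollary 5.2:** *Let $A$ satisfy the hypotheses of Theorem 1.1, and let $H$ be the underlying graph of $G_A^*$. Then*

$$\operatorname{vol}P(A)\ge\operatorname{vol}\mathrm{QSTAB}(H)\ge\operatorname{vol}\mathrm{STAB}(H).$$

*The first inequality is an equality if and only if condition* (ii) *of Theorem 1.1 holds, and the second if and only if condition* (i) *holds. The matrix is perfect if and only if $\operatorname{vol}P(A)=\operatorname{vol}\mathrm{STAB}(H)$.*

(Proof) The graph $G_A^*$ is closed, and its solutions are the integral points of $P(A)$ [1]. By Lemma 2.2, every solution of a subgraph induced by one or two vertices extends to a solution of $G_A^*$. Hence $W=V$ and $G=G_A^*$.

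All three polytopes in (5.1) are now full-dimensional. By Theorem 5.1, it remains to show that $P(A)=Q(G)$ is equivalent to (ii).

Each strong biclique defines a facet of the full-dimensional convex hull of the solutions, by a theorem of Johnson and Padberg [16] (see [1, Theorem 2.3]). It therefore defines a facet of $Q(G)$. So $P(A)=Q(G)$ implies (ii).

Conversely, a biclique $K$ that is not strong splits as $K_1\cup K_2$, where $K_1\cup\{x_v\}$ and $K_2\cup\{1-x_v\}$ are bicliques for some further vertex $v$. Its inequality is the sum of theirs, and so does not define a facet. Thus (ii) gives $P(A)\subseteq Q(G)$. The reverse inclusion is Lemma 2.3. □

For a perfect matrix we obtain more.

**Theorem 5.3:** *Let $A$ be a perfect $\{0,\pm1\}$-matrix with $P(A)\ne\emptyset$. Put $H=H(A)$ and $d=\dim P(A)$.*

(a) *We have $f_T(P(A))\le f_T(\mathrm{STAB}(H))$ for every $T\subseteq\{0,\dots,d-1\}$. The two polytopes have equally many vertices and equally many edges.*

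(b) *The following are equivalent:*

(1) *$G(A)$ has no cross;*

(2) *$P(A)$ is unimodularly equivalent to $\mathrm{STAB}(H)$;*

(3) *$P(A)$ is combinatorially equivalent to $P(A')$ for some $\{0,1\}$-matrix $A'$.*

(c) *If $G(A)$ has a cross, then*

$$f_i(\mathrm{STAB}(H))-f_i(P(A))\ge\binom{d-3}{i-2}\qquad(2\le i\le d-1).$$

*For every $d\ge5$ some perfect matrix attains all these bounds.*

(Proof) By Theorem 5.1, the graph $H$ is perfect and $P(A)=\iota(Q(G))$. So $P(A)$ is unimodularly equivalent to $Q(G)$, and $d=|W|$. Part (a) follows by applying Proposition 4.2 to each shear in Proposition 3.2.

In (b), condition (1) implies (2) by Proposition 4.3(ii). Condition (2) implies (3), with $A'$ the clique matrix of $H$. For any $\{0,1\}$-matrix $A'$, the origin lies on exactly $\dim P(A')$ facets of $P(A')$. So (3) implies (1) by Proposition 4.3(iii).

The inequality in (c) is Proposition 4.3(i). For sharpness, take a poset and the matrix with an inequality $x_u\le x_v$ for each relation $u<v$. Then $P(A)$ is the order polytope and $\mathrm{STAB}(H)$ is the chain polytope [20].

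Consider the five-element poset with relations $u,u'<a<w,w'$, and shear along $a$ last. In each of the first four steps one of $\varphi$ and $\psi$ is zero, so (4.3) vanishes. In the last step, a face $F$ contributing to (4.3) has cells of codimension $1$ for both functions. By Lemma 4.1 it has dimension at least $4$, so $F=R$. Since $\Gamma_R=\Delta_R=2+s$, the total difference is $\tau^2(1+\tau)^2$.

Adding a new greatest element to the poset replaces both polytopes by pyramids over them, and multiplies the difference by $1+\tau$. After $d-5$ such additions the difference is $\tau^2(1+\tau)^{d-3}$. □

Crosses are not confined to posets. Take any two perfect graphs $H_1$ and $H_2$, neither of them complete. Join them completely, and give all edges two tails. Add a vertex $a$ with arcs $\{x_u,1-x_a\}$ for $u$ in $H_1$ and $\{x_w,x_a\}$ for $w$ in $H_2$. The resulting bidirected graph is closed, has a cross, and has a perfect underlying graph. Its bicliques are therefore the rows of a perfect matrix to which Theorem 5.3(c) applies. If $H_1$ is not a comparability graph, then neither is the underlying graph.
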